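\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\AF}{\operatorname{AF}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tow}{\operatorname{tow}}

\setlist[enumerate,1]{label={(\roman*)}}

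\title{Metastability of the Tikhonov-Mann iteration without Cauchy moduli: a tower-type lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cheval obtained rates of metastability in CAT(0) spaces for the Tikhonov-Mann iteration of a countable family of nonexpansive mappings satisfying a resolvent-type inequality. They depend on a Cauchy modulus for $\sum_n d(T_{n+1}u_n,T_nu_n)$, a series evaluated along the trajectory. We determine what happens when only a bound on the sum is known. A uniform rate still exists, but the counterfunction now has to be iterated in a nested way, and for the error $1/(k+1)$ the optimal length of the outer iteration has order $k^2$. The lower bound holds in Euclidean spaces of dimension at most $k^2$, for the fixed parameters $\beta_n=1-1/(n+2)$ and $\lambda_n=1$. For these parameters and the counterfunction $2n+1$, the best uniform rate is a tower of exponentials of height $\Theta(k^2)$. We also construct a computable instance in $\ell^2$ which has a primitive recursive rate of metastability, but whose convergence is not effectively learnable in the sense of Kohlenbach and Safarik.
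\end{abstract}

\section{Introduction}

Let $X$ be a CAT(0) space and $(T_n:X\to X)$ a family of nonexpansive mappings with a common fixed point. Extending a Hilbert space method of Bo\c{t} and Meier \cite{BotMei21}, Cheval \cite{Che23,Che24} studied the \emph{Tikhonov-Mann iteration}
\begin{align}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nT_nu_n, \label{eq:tm}
\end{align}
where $x_0,u\in X$ and $(\beta_n),(\lambda_n)\subset[0,1]$. In \cite{Che24} the members of the family are tied together by a sequence $(\gamma_n)$ of positive reals, bounded and bounded away from zero, through the inequality
\begin{align}
d(T_nx,T_mx)\le\frac{\abs{\gamma_m-\gamma_n}}{\gamma_n}\,d(T_nx,x)\qquad(m,n\in\N,\ x\in X), \label{eq:res}
\end{align}
which Leu\c{s}tean, Nicolae and Sipo\c{s} \cite{LeuNicSip18} abstracted from the theory of resolvents.

The main theorems of \cite{Che24} belong to \emph{proof mining} \cite{Koh08} and give \emph{rates of metastability} \cite{Tao08} for $(x_n)$. These are functionals $\mu$ such that, for every $k\in\N$ and every \emph{counterfunction} $f:\N\to\N$, some $n\le\mu(k,f)$ satisfies
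\begin{align}
\forall i,j\in[n,f(n)]\ \left(d(x_i,x_j)\le\frac1{k+1}\right). \label{eq:meta}
\end{align}
Apart from a bound $K$ on the initial distances, all but one of the inputs of these rates describe the scalar sequences $(\beta_n)$, $(\lambda_n)$ and $(\gamma_n)$. The exception is a Cauchy modulus $\chi_T$ for
\begin{align}
\sum_{n=0}^\infty d(T_{n+1}u_n,T_nu_n). \label{eq:series}
\end{align}
This series vanishes for a single mapping, and $\chi_T$ can be computed if a Cauchy modulus for $\sum_n\abs{\gamma_{n+1}-\gamma_n}$ is available \cite[Proposition~3.4]{Che23}. In general, however, $\chi_T$ is a full rate of convergence for a quantity that depends on the trajectory under study. Since the conclusion is only a metastable one, it is natural to ask whether a bound on the sum \eqref{eq:series} would be enough.

We show that it is enough, and we find the price. Write $f^{(n)}$ for the $n$-th iterate of $f$, and put
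\[
f^\sharp(n)=f^{(n)}(n).
\]
Theorem~\ref{thm:upper} replaces all the Cauchy moduli of \cite{Che24} by one bound on the corresponding sums. Its rate is obtained by iterating $F^\sharp$ exactly $16K^2(k+1)^2$ times, where $F$ is a simple modification of $f$. Our main result, Theorem~\ref{thm:lower}, shows that both the nesting and the order $k^2$ are necessary. Fix $\beta_n=1-1/(n+2)$ and $\lambda_n=1$, and consider the instances in Euclidean spaces with $K=1$, $(\gamma_n)\subset[1,2]$ and \eqref{eq:series} at most $1$. Every rate valid for all of them satisfies
\[
\mu(k,f)>(f^\sharp)^{(\floor{ck^2})}(k)
\]
for all large $k$ and all monotone $f$ with $f(n)\ge2n+1$, where $c>0$ is an absolute constant. For $f(n)=2n+1$ the best such rate is therefore a tower of exponentials of height $\Theta(k^2)$. The same construction gives a single computable instance in $\ell^2$ whose convergence cannot be learned with a computably bounded number of mind changes (Theorem~\ref{thm:learn}). The choice $\lambda_n=1$, which \cite{Che24} allows, matters here: no nesting is needed if $(\lambda_n)$ stays away from both $0$ and $1$ (Remark~\ref{rem:simple}).

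Rates of metastability for Halpern-type iterations of one or two mappings were computed by Kohlenbach \cite{Koh11}, Kohlenbach and Leu\c{s}tean \cite{KohLeu12}, Schade and Kohlenbach \cite{SchKoh12}, Dinis and Pinto \cite{DinPin21,DinPin23} and, recently, Dumitru and Leu\c{s}tean \cite{DumLeu26}. Like those of \cite{Che24}, they rest on a full rate of asymptotic regularity, and they iterate a modified counterfunction a number of times that does not depend on the counterfunction. Kohlenbach and Safarik \cite{KohSaf14} explained this shape through their notion of effective learnability, which they separated from effective metastability by a sequence built for that purpose. Towsner \cite{Tow17} showed that uniform metastability stratifies into a strict hierarchy for sets of $\{0,1\}$-valued sequences. A nested iteration occurs, as an upper bound, in Safarik's analysis \cite{Saf12} of Wittmann's strong nonlinear ergodic theorem. Our results show that, in the setting above, the nesting is forced by the iteration \eqref{eq:tm} itself, whichever convergence proof is analysed.

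\section{Preliminaries}

We write $\N^*=\N\setminus\set0$, and \emph{monotone} means nondecreasing. Intervals of indices consist of integers. In a CAT(0) space, $(1-\lambda)x+\lambda y$ is the point of the geodesic from $x$ to $y$ at distance $\lambda d(x,y)$ from $x$. The distance to a point is convex along geodesics, and
\begin{align}
d^2(z,(1-\lambda)x+\lambda y)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(x,y). \label{eq:cn}
\end{align}

Let $p$ be a common fixed point of $(T_n)$, let $K\in\N^*$ satisfy $K\ge\max\set{d(x_0,p),d(u,p)}$, and set
\[
c_n=d(T_{n+1}u_n,T_nu_n)+2K\big(\abs{\lambda_{n+1}-\lambda_n}+\abs{\beta_{n+1}-\beta_n}\big).
\]
We need two known facts about \eqref{eq:tm}.

\begin{lemma}[{\cite[Lemmas~3.1 and~3.2]{Che23}}]\label{lem:che}
For all $n\in\N$, the points $x_n$ and $u_n$ lie within distance $K$ of $p$, and
\[
d(x_{n+2},x_{n+1})\le\beta_{n+1}d(x_{n+1},x_n)+c_n.
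\]
\end{lemma}

Our quantitative hypotheses are the following.
\begin{enumerate}[label={(H\arabic*)}]
\item $h:\N^*\to\N^*$ satisfies, for all $m\in\N^*$,
\[
h(m)\ge m,\qquad\prod_{n=m+1}^{h(m)}\beta_n\le\frac1m,\qquad\forall n\ge h(m)\ \left(1-\beta_n\le\frac1m\right).
\]
\item $\Lambda,\Gamma,G\in\N^*$ and $N_*\in\N$ are such that $\gamma_n\le G$ for all $n$, while $\lambda_n\ge1/\Lambda$ and $\gamma_n\ge1/\Gamma$ for all $n\ge N_*$.
\item $L\in\N$ satisfies $\sum_{n=0}^\infty c_n\le L$.
\end{enumerate}
The first two only repackage data used in \cite{Che24}. Indeed, suppose that $\sum_{i=0}^{\sigma(n)}(1-\beta_i)\ge n$ for all $n$, and that $1-\beta_n\le1/(k+1)$ whenever $n\ge\eta(k)$. Then (H1) holds with $h(m)=\max\set{m,\sigma(m+1+\ceil{\ln m}),\eta(m-1)}$. Hypothesis (H3) takes the place of the Cauchy moduli $\chi_\beta$, $\chi_\lambda$, $\chi_T$ in conditions $(C2_q)$, $(C3_q)$, $(C6_q)$ of \cite{Che24}.

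All our examples lie in the following class.

\begin{definition}
A \emph{standard instance} of \eqref{eq:tm} is one in which
\begin{enumerate}
\item $X$ is a real Hilbert space and $\norm{x_0},\norm u\le1$;
\item the $T_n$ are nonexpansive, fix $0$, and satisfy \eqref{eq:res} for some $(\gamma_n)\subset[1,2]$;
\item $\beta_n=1-\frac1{n+2}$ and $\lambda_n=1$ for all $n$;
\item $\sum_{n=0}^\infty\norm{T_{n+1}u_n-T_nu_n}\le1$.
\end{enumerate}
\end{definition}

Every standard instance satisfies the hypotheses of the main theorems of \cite{Che24}, and only $\chi_T$ has to vary with the instance. It satisfies (H1)--(H3) with
\begin{align}
K=\Lambda=\Gamma=1,\qquad G=L=2,\qquad N_*=0,\qquad h(m)=(m+1)^2-1. \label{eq:data}
\end{align}

Finally, call $N$ a \emph{$k$-Cauchy point} of $(x_n)$ if $d(x_i,x_j)\le1/(k+1)$ for all $i,j\ge N$. A learning procedure in the sense of \cite{KohSaf14} starts from the candidate $0$ and computes a new candidate from the least counterexample whenever the current one is refuted. The Cauchy property is \emph{effectively learnable} if a computable procedure of this kind reaches a $k$-Cauchy point after a number of mind changes bounded by a computable function of $k$. For a computable sequence the candidates can be enumerated, so effective learnability implies the following.
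\begin{enumerate}[label={(EL)}]
\item There are a computable $B:\N\to\N$ and a computably enumerable $U\subseteq\N^2$ such that, for every $k$, the set $U_k=\set{N\mid(k,N)\in U}$ has at most $B(k)$ elements and contains a $k$-Cauchy point.
\end{enumerate}
Testing distances through rational approximations only reindexes $k$ computably, and so does not affect (EL).

\section{Main results}

We begin with the upper bound. Like the proofs in \cite{DinPin23,Che24}, it uses an approximate projection of $u$ onto sets of approximate fixed points, a technique due to Kohlenbach \cite{Koh11} (see also \cite{FerLeuPin19}). Inside each step of that argument we apply the pigeonhole principle to the series in (H3).

\begin{theorem}\label{thm:upper}
Let $X$ be a CAT(0) space and $(T_n)$ a family of nonexpansive self-mappings of $X$ satisfying \eqref{eq:res}, with $p$ and $K$ as above. Assume (H1)--(H3). Then the sequence \eqref{eq:tm} has the rate of metastability
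\[
\mu(k,f)=(F^\sharp)^{(r)}\big(\max\set{N_*,4r}\big),
\]
where
\begin{align*}
r&=16K^2(k+1)^2, & D&=(1+\Gamma G)\Lambda(4K+L),\\
g(m)&=h(h(m))+1, & F(m)&=64KD(k+1)^2\max\set{g(m),f(g(m))}.
\end{align*}
\end{theorem}

\begin{proof}
Put $\epsilon=K^2/r=1/(16(k+1)^2)$ and $\rho(x)=\sup_nd(x,T_nx)$. By \eqref{eq:res} and (H2),
\begin{align}
\rho(x)\le(1+\Gamma G)\,d(x,T_ix)\qquad(i\ge N_*). \label{eq:rho}
\end{align}
For $m\in\N^*$ define
\[
\AF(m)=\set{x\in X\mid d(x,p)\le K,\ \rho(x)\le D/m},\qquad\Phi(m)=\inf_{x\in\AF(m)}d^2(u,x).
\]
These sets decrease and contain $p$, so $\Phi$ is monotone with values in $[0,K^2]$. Let $m_0=\max\set{N_*,4r}$ and $m_{j+1}=F^\sharp(m_j)$. For some $j<r$, the numbers $m=m_j$ and $m'=m_{j+1}$ satisfy $\Phi(m')\le\Phi(m)+\epsilon$. Choose $z\in\AF(m')$ with
\begin{align}
d^2(u,z)\le\Phi(m)+2\epsilon. \label{eq:z}
\end{align}
The points $m<F(m)<\dots<F^{(m)}(m)=m'$ divide $[m,m')$ into $m$ intervals. Hence there is $a\ge m$ with
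\[
F(a)\le m'\qquad\text{and}\qquad\sum_{n=a}^{F(a)-1}c_n\le\frac Lm.
\]
Set $b=h(a)$ and $N=g(a)=h(b)+1$. Then $N\le m'\le\mu(k,f)$, and we show that $n=N$ satisfies \eqref{eq:meta}.

Let $i\in[b,F(a)]$. Lemma~\ref{lem:che} and (H1) give
\[
d(x_{i+1},x_i)\le2K\prod_{n=a+1}^i\beta_n+\sum_{n=a}^{i-1}c_n\le\frac{2K+L}m,
\]
and so
\[
\lambda_id(u_i,T_iu_i)=d(u_i,x_{i+1})\le2K(1-\beta_i)+d(x_i,x_{i+1})\le\frac{4K+L}m.
\]
By \eqref{eq:rho}, $u_i\in\AF(m)$. Therefore $\beta_id^2(u,x_i)\ge d^2(u,u_i)\ge\Phi(m)$, and \eqref{eq:cn} and \eqref{eq:z} yield
\[
d^2(z,u_i)\le\beta_id^2(z,x_i)+(1-\beta_i)\big(d^2(z,u)-\beta_id^2(u,x_i)\big)\le\beta_id^2(z,x_i)+2\epsilon(1-\beta_i).
\]
Moreover, $d(z,T_iu_i)\le d(z,u_i)+D/m'$, and both distances are at most $2K$. Thus \eqref{eq:cn} also gives
\begin{align}
d^2(z,x_{i+1})\le d^2(z,u_i)+\frac{4KD}{m'}-\lambda_i(1-\lambda_i)d^2(u_i,T_iu_i). \label{eq:mann}
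\end{align}
Combining the last two estimates, we obtain
\begin{align}
d^2(z,x_{i+1})\le\beta_id^2(z,x_i)+2\epsilon(1-\beta_i)+\frac{4KD}{m'}\qquad(i\in[b,F(a)]). \label{eq:rec}
\end{align}
Now let $i\in[N,f(N)]$. Unfolding \eqref{eq:rec} from $b$, and using $i-1\ge h(b)$ and $b\ge4r$, we get
\[
d^2(z,x_i)\le4K^2\prod_{n=b}^{i-1}\beta_n+2\epsilon+\frac{4KDf(N)}{F(a)}\le\frac{4K^2}b+3\epsilon\le4\epsilon.
\]
So $d(z,x_i)\le1/(2(k+1))$, and the triangle inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem:simple}
The inner iteration serves only to find $a$, and in two situations it can be avoided.
\begin{enumerate}
\item If we know $\chi(m)\ge m$ with $\sum_{n\ge\chi(m)}c_n\le L/m$, we can take $a=\chi(m)$ and replace $F^\sharp$ by $F\circ\chi$. This gives a rate of the same shape as those in \cite{Che24}, with $16K^2(k+1)^2$ iterations in place of order $K^4(k+1)^4$.
\item If in addition to (H2) we have $\lambda_n\le1-1/\Lambda$ for $n\ge N_*$, we can drop (H3), put $L=0$, take $a=m^2$ and replace $F^\sharp$ by $m\mapsto F(m^2)$. Indeed, for $i\ge h(m^2)$ with $u_i\notin\AF(m)$, the term subtracted in \eqref{eq:mann} is at least $16K^2/m^2$ by \eqref{eq:rho}, while $d^2(z,u_i)\le\beta_id^2(z,x_i)+4K^2/m^2$. So \eqref{eq:rec} still holds. That strong nonexpansiveness makes summability assumptions unnecessary is well known; see \cite{Koh20,Sip22} for quantitative results.
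\end{enumerate}
\end{remark}

We turn to the examples. The aim is to make $(x_n)$ move by a fixed amount, at any sufficiently late time, while adding only $O(\delta)$ to \eqref{eq:series}, where $\delta$ is small. The mappings will rotate $\R^3$ by the angle $\delta$ about the axis through the anchor. They will also damp the motion along this axis, except in a thin wedge. If the wedge turns at the same speed $\delta$, a trajectory inside it accumulates the pull of the anchor, and consecutive mappings agree on that trajectory. Short correction phases, at geometrically spaced times, keep it inside the wedge. A copy of $\R^3$ with a different speed hardly reacts, so one scalar sequence $(\gamma_n)$ can drive many copies separately. That resonance can disturb Halpern's iteration is known from Suzuki \cite{Suz09}, where the parameters oscillate. Here they are fixed, and the difficulty is to keep \eqref{eq:series} small while respecting \eqref{eq:res}.

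Fix $\theta=10^{-3}$ and $\kappa=10^{-8}$. From now on, $C$ denotes absolute constants that may change from line to line. In $\R^3$, let $e=(0,0,1)$, let $Px=\inner xee$, and let $R_\phi$ be the rotation by the angle $\phi$ about the axis $\R e$. Put
\[
\tau_a=(\cos a,0,\sin a),\qquad\nu_a=(-\sin a,0,\cos a),
\]
and consider the planar sector
\[
Q=\set{t\tau_a\mid t\ge0,\ \theta\le a\le2\theta}=\set{\xi\tau_\theta+\zeta\nu_\theta\mid0\le\zeta\le\xi\tan\theta}.
\]
Define
\begin{align*}
A_0x&=\max\set{\inner x{\nu_{3\theta}},0}\nu_{3\theta}+\min\set{\inner xe,0}e,\\
A_1x&=\kappa x+(1-\kappa)\inner x{\nu_\theta}\nu_\theta,
\end{align*}
and, for $s\in\set{0,1}$, $\phi\in\R$ and $0\le\delta\le1/2$,
\[
A_{s,\phi}=R_\phi A_sR_{-\phi},\qquad S^\delta_{s,\phi}=R_\delta(I-\delta A_{s,\phi}).
\]
Note that $S^\delta_{s,\phi+\psi}=R_\phi S^\delta_{s,\psi}R_{-\phi}$ and $S^0_{s,\phi}=I$.

\begin{lemma}\label{lem:maps}
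For all $s,s'\in\set{0,1}$, $\phi,\psi\in\R$, $0\le\delta\le1/2$ and $x\in\R^3$:
\begin{enumerate}
\item $S^\delta_{s,\phi}$ is positively homogeneous and nonexpansive, and $S^\delta_{1,\phi}$ is linear of norm $1-\kappa\delta$;
\item $\norm{A_{s,\phi}x-Px}\le6\theta\norm x$, and hence $\norm{S^\delta_{s,\phi}x-S^\delta_{s',\psi}x}\le12\theta\delta\norm x$;
\item $\norm{S^\delta_{s,\phi}x-S^\delta_{s,\psi}x}\le6\theta\delta\abs{\phi-\psi}\norm x$;
\item $\norm{x-S^\delta_{s,\phi}x}\ge\frac\delta2\norm x$;
\item $A_0$ vanishes on $Q$, and $\norm{S^\delta_{0,\phi+\delta}x-S^\delta_{0,\phi}x}\le13\delta^2\dist(R_{-\phi}x,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $I-\delta A_0=(1-2\delta)I+\delta\Pi_1+\delta\Pi_2$, where $\Pi_1$ and $\Pi_2$ are the metric projections onto the half-spaces $\inner x{\nu_{3\theta}}\le0$ and $\inner xe\ge0$. The operator $A_1$ is symmetric with eigenvalues $1,\kappa,\kappa$.

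(ii), (iii) For unit vectors $v,v'$ we have $\norm{\inner xvv-\inner x{v'}v'}\le2\norm{v-v'}\norm x$, and the same holds when the inner products are replaced by their positive parts. Conjugation by $R_\phi$ replaces $\nu_a$ by $R_\phi\nu_a$ in the definition of $A_s$. Both claims now follow from
\[
\norm{R_\phi\nu_a-e}\le a,\qquad\norm{R_\phi\nu_a-R_\psi\nu_a}\le a\abs{\phi-\psi},\qquad\norm{A_1x-\inner x{\nu_\theta}\nu_\theta}\le\kappa\norm x.
\]

(iv) The operator $I-R_\delta(I-\delta P)$ preserves $\R e$ and $e^\perp$. It multiplies norms by $\delta$ on the first and by $2\sin(\delta/2)\ge0.9\delta$ on the second. By (ii), its value at $x$ differs from $x-S^\delta_{s,\phi}x$ by at most $6\theta\delta\norm x$.

(v) We may assume $\phi=0$. Let $x'=t\tau_a\in Q$ and $\abs\psi\le1/2$. Then $\inner{x'}e\ge t\theta/2$ and
\[
\inner{x'}{R_\psi\nu_{3\theta}}=t(\sin a\cos3\theta-\cos a\sin3\theta\cos\psi)\le t\theta\left(2-0.99\cdot2.99\cdot\tfrac78\right)\le-\frac{t\theta}2.
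\]
So if $\norm{x-x'}\le t\theta/2$, then $A_{0,0}x=A_{0,\delta}x=0$. Otherwise $\norm x\le(1+2/\theta)\norm{x-x'}$, and (iii) bounds the difference by $13\delta^2\norm{x-x'}$. Take the infimum over $x'$.
\end{proof}

Next we fix the correction phases. Let $\Omega=\set{2^{-i}\mid i\in\N^*}$. For $\omega\in\Omega$ put $q=1/\omega$ and
\begin{align}
l_0=0,\qquad\Delta_m=q+\ceil{2\kappa l_m},\qquad l_{m+1}=l_m+\Delta_m. \label{eq:blocks}
\end{align}
Let $s_\omega(l)=1$ if $l\in[l_m,l_m+q)$ for some $m$, and $s_\omega(l)=0$ otherwise. The next lemma describes a copy of $\R^3$ of speed $\delta$ when the wedge turns at speed $\omega$.

\begin{lemma}\label{lem:drive}
Let $\delta,\omega\in\Omega$, let $X_0\in\R^3$ satisfy $\norm{X_0}\le5/(\kappa\delta)$, and define
\[
Y_l=X_l+e,\qquad X_{l+1}=S^\delta_{s_\omega(l),\,l\omega}Y_l.
\]
Then, for all $l\in\N$:
\begin{enumerate}
\item $\delta\norm{Y_l}\le C(1+\omega l)$;
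\item $\norm{S^\delta_{0,(l+1)\omega}Y_l-S^\delta_{0,l\omega}Y_l}\le C\omega$;
\item if $\delta=\omega$, then $\norm{X_l}\ge\theta l/3-C/\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case $\delta\ne\omega$.} Here $\delta/2\le\abs{\omega-\delta}\le1/2$. The operator $M=R_{\omega-\delta}-I+\delta P$ has singular values $\delta$ and $2\sin(\abs{\omega-\delta}/2)$, so $\norm{M^{-1}}\le3/\delta$. By Lemma~\ref{lem:maps}(ii), the continuous mapping
\[
Y\mapsto M^{-1}\big(e-\delta(A_0Y-PY)\big)
\]
sends the closed ball of radius $4/\delta$ about $0$ into itself. Brouwer's theorem gives a fixed point $Y^*$ in this ball. It satisfies $Y^*-\delta A_0Y^*=R_{\omega-\delta}Y^*-e$, that is, $S^\delta_{0,0}Y^*=R_\omega(Y^*-e)$. Consequently the points $Z_l=R_{l\omega}(Y^*-e)$ satisfy
\[
Z_{l+1}=S^\delta_{0,l\omega}(Z_l+e),\qquad\norm{Z_l+e}\le4/\delta.
\]
Let $E_l=\norm{X_l-Z_l}$. By Lemma~\ref{lem:maps}(i),(ii), we have $E_{l+1}\le E_l$ if $s_\omega(l)=0$, and $E_{l+1}\le(1-\kappa\delta)E_l+48\theta$ if $s_\omega(l)=1$. Hence $E_l\le\max\set{E_0,1/(\kappa\delta)}\le C/\delta$, and so $\delta\norm{Y_l}\le C$. This proves (i), and (ii) follows from Lemma~\ref{lem:maps}(iii).

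\emph{Case $\delta=\omega$.} Claim (i) holds because $\norm{Y_l}\le\norm{X_0}+l+1$. For the other two claims we pass to the rotating frame $W_l=R_{-l\omega}X_l$, in which
\begin{align}
W_{l+1}=(I-\omega A_{s_\omega(l)})(W_l+e). \label{eq:frame}
\end{align}
We construct a particular solution $V_l=\xi_l\tau_\theta+\zeta_l\nu_\theta$ of \eqref{eq:frame}. Put $l^*=q/(2\kappa)$, $\xi_0=\frac12l^*\sin\theta$, $\zeta_0=0$ and
\[
\xi_{l+1}=(1-\kappa\omega)^{s_\omega(l)}(\xi_l+\sin\theta),\qquad\zeta_{l+1}=(1-\omega)^{s_\omega(l)}(\zeta_l+\cos\theta).
\]
We have $e=\sin\theta\,\tau_\theta+\cos\theta\,\nu_\theta$, $A_1\tau_\theta=\kappa\tau_\theta$ and $A_1\nu_\theta=\nu_\theta$, and $A_0$ vanishes on $Q$. So $(V_l)$ solves \eqref{eq:frame} provided that $V_l+e\in Q$ for all $l$, which we now check.

Since $q\ge2$, definition \eqref{eq:blocks} gives
\begin{align}
2\kappa(l_m+l^*)\le\Delta_m\le3\kappa(l_m+l^*). \label{eq:Delta}
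\end{align}
Each interval $[l_m,l_{m+1})$ contains exactly $q$ indices with $s_\omega(l)=1$, and $(1-\kappa\omega)^q\ge1-\kappa$. Therefore
\[
\xi_l\ge(1-\kappa)\big(\xi_{l_m}+(l-l_m)\sin\theta\big)\qquad(l_m\le l\le l_{m+1}).
\]
By induction, $\xi_{l_m}\ge\frac12(l_m+l^*)\sin\theta$: the induction step amounts to $(\frac12-\kappa)\Delta_m\ge\frac\kappa2(l_m+l^*)$, which follows from \eqref{eq:Delta}. Hence, for all $l$,
\begin{align}
\xi_l\ge\frac{1-\kappa}2(l+l^*)\sin\theta\ge\frac\theta3(l+l^*). \label{eq:xi}
\end{align}
On the other hand, $(1-\omega)^q\le1/2$ gives $\zeta_{l_{m+1}}\le\frac12\zeta_{l_m}+\Delta_m$. As $(\Delta_m)$ is monotone, $\zeta_{l_m}\le2\Delta_m$ for all $m$. For $l\in[l_m,l_{m+1})$ we conclude that
\[
0\le\zeta_l+\cos\theta\le3\Delta_m\le9\kappa(l+l^*)\le\frac{\theta^2}3(l+l^*)\le\xi_l\tan\theta.
\]
Thus $V_l+e\in Q$.

The mappings in \eqref{eq:frame} are nonexpansive, so $\norm{W_l-V_l}\le\norm{X_0}+\xi_0\le C/\omega$. With \eqref{eq:xi} this proves (iii). It also gives $\dist(R_{-l\omega}Y_l,Q)\le C/\omega$, and (ii) follows from Lemma~\ref{lem:maps}(v).
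\end{proof}

We now combine many copies. In the following proposition, a pair $(t_i,j_i)$ asks for a movement of copy $j_i$ between the times $5t_i$ and $6t_i$. Its contribution to \eqref{eq:series} is bounded independently of $t_i$.

\begin{proposition}\label{prop:schedule}
There is an integer $C_0\ge2$ with the following property. Let $J\subseteq\N$ be nonempty, and let $w_j>0$ and $\delta_j\in\Omega\cup\set0$ be given for $j\in J$, with $\sum_jw_j^2\le1$. Let $(t_i,j_i)$ be a finite or infinite sequence in $\N^*\times J$ such that
\[
2t_{i+1}\ge3t_i\qquad\text{and}\qquad t_i\delta_{j_i}\ge C_0.
\]
Then the Hilbert sum $H=\R\oplus\bigoplus_{j\in J}\R^3$ carries an instance of \eqref{eq:tm} which has properties (i)--(iii) of a standard instance and satisfies
\begin{align}
\sum_{n=0}^\infty\norm{T_{n+1}u_n-T_nu_n}&\le C_0\sum_i\delta_{j_i}, \label{eq:cost}\\
\norm{x_{6t_i}-x_{5t_i}}&\ge w_{j_i}/C_0\qquad\text{for all }i, \label{eq:move}\\
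\norm{x_{n+1}-x_n}&\ge2/(n+2)\qquad\text{for all }n. \label{eq:early}
\end{align}
\end{proposition}

\begin{proof}
The intervals $[4t_i,6t_i)$ are pairwise disjoint. If $n=5t_i+l$ with $0\le l<t_i$, write $\omega=\delta_{j_i}$, put $s_n=s_\omega(l)$, and let $\phi_n$ be the real number with $0\le\phi_n<2\pi$ that is congruent to $l\omega$ modulo $2\pi$. For all other $n$ put $(s_n,\phi_n)=(1,0)$. Define
\begin{gather*}
T_n\big(a,(y_j)_j\big)=\big(-a,(S^{\delta_j}_{s_n,\phi_n}y_j)_j\big),\qquad\gamma_n=1+\frac{s_n}2+\frac{\phi_n}{8\pi},\\
u=\big(0,(w_je)_j\big),\qquad x_0=(1,0).
\end{gather*}
Each $T_n$ is nonexpansive and fixes $0$, and $1\le\gamma_n\le2$.

We first check \eqref{eq:res}. If $s_n=s_m$, then $\abs{\phi_n-\phi_m}=8\pi\abs{\gamma_n-\gamma_m}$. If $s_n\ne s_m$, then $\abs{\gamma_n-\gamma_m}\ge1/4$. In either case, Lemma~\ref{lem:maps}(ii)--(iv) and $48\pi\theta\le1/4$ give
\[
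\norm{S^\delta_{s_n,\phi_n}y-S^\delta_{s_m,\phi_m}y}\le48\pi\theta\abs{\gamma_n-\gamma_m}\,\delta\norm y\le\frac{\abs{\gamma_n-\gamma_m}}2\norm{y-S^\delta_{s_n,\phi_n}y}.
\]
Squaring and summing over the copies proves \eqref{eq:res}, because $\gamma_n\le2$.

The first coordinate of $x_n$ is $(-1)^n/(n+1)$, which gives \eqref{eq:early}. By positive homogeneity, the components of $x_n$ and $u_n$ in copy $j$ are
\[
\frac{w_jX^j_n}{n+1}\quad\text{and}\quad\frac{w_j(X^j_n+e)}{n+2},\qquad\text{where}\quad X^j_0=0,\quad X^j_{n+1}=S^{\delta_j}_{s_n,\phi_n}(X^j_n+e).
\]
In particular, $\norm{X^j_n}\le n$.

Fix $i$, and write $t=t_i$, $\omega=\delta_{j_i}$ and $q=1/\omega\le t$. On $[4t,5t)$ we have $s_n=1$. So, for every $j$ with $\delta_j>0$,
\begin{align}
\norm{X^j_{5t}}\le4t(1-\kappa\delta_j)^t+\frac1{\kappa\delta_j}\le\frac5{\kappa\delta_j}. \label{eq:reset}
\end{align}
Thus Lemma~\ref{lem:drive} applies to $X^j_{5t+l}$ for $0\le l\le t$. For $j=j_i$, its part (iii) and \eqref{eq:reset} yield
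\[
\norm{x_{6t}-x_{5t}}\ge w_j\left(\frac{\norm{X^j_{6t}}}{6t+1}-\frac{\norm{X^j_{5t}}}{5t+1}\right)\ge w_j\left(\frac\theta{21}-\frac C{\omega t}\right).
\]
Since $\omega t\ge C_0$, this proves \eqref{eq:move} if $C_0$ is large enough.

It remains to prove \eqref{eq:cost}. As $(s_{5t},\phi_{5t})=(1,0)$, we have $T_{n+1}=T_n$ unless $n$ lies in one of the intervals $[5t_i,6t_i)$. For $n=5t+l$ with $0\le l<t$, put $b_l=(n+2)\norm{T_{n+1}u_n-T_nu_n}$. The first coordinate and the copies with $\delta_j=0$ contribute nothing to $b_l$. Since $\sum_jw_j^2\le1$,
\[
b_l\le\sup_{j:\,\delta_j>0}\norm{S^{\delta_j}_{s_{n+1},\phi_{n+1}}(X^j_n+e)-S^{\delta_j}_{s_n,\phi_n}(X^j_n+e)}.
\]
This gives three estimates:
\begin{enumerate}[label={(\alph*)}]
\item $b_l\le C\omega$ if $l<t-1$ and $s_\omega(l)=s_\omega(l+1)=0$, by Lemma~\ref{lem:drive}(ii);
\item $b_l\le C\omega(1+\omega l)$ if $l<t-1$ and $s_\omega(l)=s_\omega(l+1)=1$, by Lemmas~\ref{lem:maps}(iii) and~\ref{lem:drive}(i);
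\item $b_l\le C(1+\omega l)$ for every $l$, by Lemmas~\ref{lem:maps}(ii) and~\ref{lem:drive}(i).
\end{enumerate}
The indices in (a), together with $l=t-1$, contribute at most $C\omega t$ to $\sum_lb_l$. An interval $[l_m,l_{m+1})$ contains at most $q$ indices as in (b), and at most two with $s_\omega(l)\ne s_\omega(l+1)$. On this interval, $1+\omega l=\omega(q+l)\le C\omega\Delta_m$ by \eqref{eq:blocks}. So these indices contribute at most $C\omega\Delta_m$. Finally,
\[
\sum_{m:\,l_m<t}\Delta_m\le t+q+\ceil{2\kappa t}\le3t.
\]
Hence $\sum_{l<t}b_l\le C\omega t$. Dividing by $n+2\ge t$, we get
\[
\sum_{n=5t}^{6t-1}\norm{T_{n+1}u_n-T_nu_n}\le C\omega,
\]
with $C$ independent of $C_0$. Taking $C_0\ge C$ and summing over $i$ completes the proof.
\end{proof}

We can now prove the lower bound. For the error $1/(k+1)$, the unit ball leaves room for order $k^2$ copies. We use them one after another, and the later a copy is first used, the smaller its speed can be and the more often it can be moved.

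\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $k_0\in\N$ with the following property. Let $k\ge k_0$, and let $f:\N\to\N$ be monotone with $f(n)\ge2n+1$ for all $n$. Then there is a standard instance, in a Euclidean space of dimension at most $k^2$, for which \eqref{eq:meta} fails for every
\[
n\le(f^\sharp)^{(\floor{ck^2})}(k).
\]
\end{theorem}

\begin{proof}
Let $c=1/(3C_0^2)$ and $r=\floor{ck^2}$. Throughout, $k$ exceeds a large absolute constant; in particular $r\ge2$. Put $J=\set{0,\dots,2r}$ and $w_j=(2r+1)^{-1/2}$. Then $w_j/C_0\ge1/k$, and $H$ has dimension $6r+4\le k^2$.

Define $t_0=\ceil{k/5}$, $n_i=5t_i$ and $t_{i+1}=\floor{f(n_i)/6}$. For $k\ge30$ we obtain inductively
\begin{align}
n_{i+1}\ge\tfrac56f(n_i)-5\ge\tfrac34f(n_i)\ge\tfrac32n_i,\qquad\text{and hence}\qquad n_{i+2}\ge f(n_i). \label{eq:growth}
\end{align}
Group the indices by setting
\[
a_0=0,\qquad N_j=n_{a_j},\qquad a_{j+1}=a_j+\big\lceil\sqrt{N_j}\,\big\rceil.
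\]
Since $N_j\ge k$ and $k$ is large, \eqref{eq:growth} gives
\begin{align}
N_{j+1}\ge(3/2)^{\sqrt{N_j}}N_j\ge4N_j^2. \label{eq:square}
\end{align}
It follows that $a_{j+2}-a_{j+1}\ge2N_j$. By \eqref{eq:growth} again,
\[
N_{j+2}\ge f^{(N_j)}(N_{j+1})\ge f^\sharp(N_j).
\]
As $f^\sharp$ is monotone, $N_{2r}\ge(f^\sharp)^{(r)}(k)$.

For $j\in J$, choose $\delta_j\in\Omega$ with $5C_0/N_j\le\delta_j<10C_0/N_j$, and put $j_i=j$ for $i\in[a_j,a_{j+1})$. The pairs $(t_i,j_i)$ with $i<a_{2r+1}$ satisfy the assumptions of Proposition~\ref{prop:schedule}. For the resulting instance, \eqref{eq:cost} and \eqref{eq:square} give
\[
\sum_{n=0}^\infty\norm{T_{n+1}u_n-T_nu_n}\le20C_0^2\sum_{j\in J}N_j^{-1/2}\le\frac{40C_0^2}{\sqrt k}\le1.
\]
So the instance is standard.

Let $n\le N_{2r}$. If $n\le n_0$, then $n\le k+4$, and \eqref{eq:early} gives $\norm{x_{n+1}-x_n}>1/(k+1)$, where $n+1\le f(n)$. Otherwise $n_{i-1}<n\le n_i$ for some $i\in[1,a_{2r}]$. Then
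\[
n\le5t_i<6t_i\le f(n_{i-1})\le f(n),
\]
and $\norm{x_{6t_i}-x_{5t_i}}\ge1/k$ by \eqref{eq:move}. In both cases \eqref{eq:meta} fails.
\end{proof}

Let $\mu^*(k,f)$ be the least number such that every standard instance satisfies \eqref{eq:meta} for some $n\le\mu^*(k,f)$. It is finite by Theorem~\ref{thm:upper}. Write $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$.

\begin{corollary}\label{cor:tower}
Let $k\ge k_0$, with $c$ and $k_0$ as in the proof of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item For $f(n)=2n+1$ we have $\tow(\floor{ck^2})<\mu^*(k,f)\le\tow(112(k+1)^2)$.
\item There are no $b\in\N$ and monotone $\psi:\N\to\N$ such that $\mu^*(k,f)\le(\psi\circ f\circ\psi)^{(b)}(0)$ for all monotone $f$ with $f(n)\ge n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The lower bound follows from Theorem~\ref{thm:lower}, since $f^\sharp(n)\ge2^n$ for $n\ge1$. For the upper bound, apply Theorem~\ref{thm:upper} with the data \eqref{eq:data}. Then $D=18$, $r=16(k+1)^2$ and $g(m)=(m+1)^4$. For $m\ge4r$,
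\[
F(m)\le18m\big(2(m+1)^4+1\big)\le m^6,\qquad\text{so}\qquad F^\sharp(m)\le m^{6^m}\le2^{2^{2^m}}.
\]
Since $4r\le\tow(4r)$, we get $\mu^*(k,f)\le\tow(7r)$.

(ii) Given $b$ and $\psi$, take $f(n)=\psi(n)+2n+3b+1$. Then $f^\sharp(k)\ge3b$, and so
\[
(\psi\circ f\circ\psi)^{(b)}(0)\le f^{(3b)}(0)\le f^\sharp(f^\sharp(k))<\mu^*(k,f).\qedhere
\]
\end{proof}

Once $k$ and the moduli are fixed, the rates of \cite{Che24} obey a bound of the form in (ii). So no rate of that shape can be independent of $\chi_T$. For comparison with (i), Remark~\ref{rem:simple}(i) bounds the rate for $f(n)=2n+1$ by $2^{2^{O(k^2)}}$ on the standard instances that share a given polynomial modulus $\chi_T$.

In Theorem~\ref{thm:lower} the instance depends on $k$ and $f$. Our last result concerns one fixed instance. It codes halting times by small rotation angles, as Avigad, Gerhardy and Towsner \cite{AviGerTow10} did for ergodic averages.

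\begin{theorem}\label{thm:learn}
There is a standard instance in $\ell^2$, with $u$, $x_0$, $(\gamma_n)$ and $(T_n)$ computable, for which (EL) fails. Thus $(x_n)$ is a computable sequence with a rate of metastability that is primitive recursive in $k$ and $f$, but its Cauchy property is not effectively learnable.
\end{theorem}

\begin{proof}
Let $(B_j,U^j)_{j\in\N}$ effectively enumerate all pairs formed by a partial computable function and a computably enumerable subset of $\N^2$. Put $J=\N$, $w_j=2^{-j-1}$ and $k_j=2^{j+1}C_0$. If the computation of $B_j(k_j)$ halts after exactly $v$ steps with output $b_j$, set
\[
\delta_j=2^{-(j+1+v+b_j+C_0)}.
\]
If it does not halt, set $\delta_j=0$. The sequence of reals $(\delta_j)$ is computable: after $m$ steps we either know $\delta_j$ or know that $\delta_j\le2^{-m}$.

We list the pairs $(t_i,j_i)$ in stages. Assign to each stage $m\in\N$ an index $j$, computably and so that every $j$ occurs infinitely often. At stage $m$, append $(2^m,j)$ to the list exactly when the following hold:
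\begin{enumerate}[label={(\alph*)}]
\item $B_j(k_j)$ halts within $m$ steps, and $2^m\delta_j\ge C_0$;
\item fewer than $b_j$ pairs $(t,j)$ have been listed so far;
\item there is $N\le2^m$, called a \emph{witness}, such that $(k_j,N)$ enters $U^j$ within $m$ steps and $N>5t$ for every pair $(t,j)$ listed so far.
\end{enumerate}
Proposition~\ref{prop:schedule} applies to this list, with $H=\ell^2$. By (b), the right-hand side of \eqref{eq:cost} is at most
\[
\sum_{j:\,\delta_j>0}C_0b_j\delta_j\le\sum_{j=0}^\infty2^{-j-1}=1.
\]
Hence the instance is standard.

The list is decidable, and the rational number $\delta_j$ is known whenever $(t,j)$ is listed. A rational number can be effectively reduced modulo $2\pi$, so $(s_n)$, $(\phi_n)$ and $(\gamma_n)$ are computable. The $T_n$ are nonexpansive and uniformly computable on finitely supported rational vectors, hence uniformly computable on $\ell^2$. The points $u$ and $x_0$ are computable as well.

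Suppose that $(B_j,U^j)$ satisfies (EL), and let $N\in U^j_{k_j}$ be a $k_j$-Cauchy point. We claim that some listed pair $(t,j)$ has $5t\ge N$. Assume not. Then $N$ is never a witness for a listed pair $(t,j)$. Every other element of $U^j_{k_j}$ is a witness for at most one such pair, by (c). So at most $b_j-1$ pairs $(t,j)$ are ever listed. But then (a)--(c) hold with the witness $N$ at any sufficiently late stage assigned to $j$, a contradiction.

For the pair given by the claim, \eqref{eq:move} yields $\norm{x_{6t}-x_{5t}}\ge w_j/C_0=1/k_j$. This is impossible for a $k_j$-Cauchy point $N\le5t$, so (EL) fails. The rate of metastability is the one of Theorem~\ref{thm:upper} with the data \eqref{eq:data}.
\end{proof}

\end{document}
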